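\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GME}{C_{\operatorname{GME}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Worst-Case Cost of a Geometry-Preserving Encoder\\ in Large Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometry-preserving encoders are trained by minimizing the Gromov--Monge embedding (GME) cost, and their guarantees improve as this cost decreases. We determine how small a cost can be guaranteed. For every sufficiently large latent dimension $d$, the supremum of the optimal GME cost over compactly supported Euclidean data distributions, in arbitrary ambient dimension, is exactly $\psi'(\frac{d-1}{2})-\psi'(d-1)$, where $\psi'$ is the trigamma function. The supremum is approached by smooth closed curves, and only by data whose pairwise distances are nearly all equal. The upper bound follows from a comparison theorem for smooth pairwise losses: in large latent dimension, every such distribution can be encoded better than equidistant data are encoded by a uniform sphere. This also gives the exact worst-case values of Kruskal's normalized raw stress and of Sammon's stress in all large dimensions. The dimension threshold is not made explicit.
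\end{abstract}

\section{Introduction}\label{sec:intro}

A latent generative model is trained on the output of an encoder, so it inherits any distortion that the encoder introduces. The geometry-preserving encoder/decoder framework of Lee, O'Neill, Zou, Calder and Lerman \cite{gpe} controls this distortion directly. Given a data distribution $\mu$ on $\R^D$, it chooses the encoder $T$, with values in $\R^d$, to minimize
\begin{equation}\label{eq:gme}
\GME(T,\mu)=\E_{(x,x')\sim\mu^2}\,\log^2\!\left(\frac{1+\|T(x)-T(x')\|^2}{1+\|x-x'\|^2}\right).
\end{equation}
The bounds of \cite{gpe} on local isometry, on the conditioning of decoder training and on the generation error are all expressed through this cost. They leave open how small it can be made with $d$ latent coordinates.

A Gaussian random projection achieves a cost of about $2/d$ on any data, and lower bounds of order $1/d$ are known for closely related criteria \cite{bfn,bfl}. These estimates identify neither the smallest attainable tolerance nor the hardest data. Equidistant data are a natural candidate for the hardest case, but there are two obstacles to proving this. First, the encoding problem for equidistant data is nonconvex. Second, one must compare with every other distribution, including those that differ from equidistant data by far less than any power of $1/d$. An asymptotic expansion in $d$ cannot make that comparison.

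We overcome both obstacles for all $d$ above a threshold $d_0$. Our contributions are the following.
\begin{itemize}
\item For $d\ge d_0$, the worst-case optimal GME cost over compactly supported distributions is exactly
\begin{equation}\label{eq:Vd}
V_d:=\psi'\Big(\frac{d-1}{2}\Big)-\psi'(d-1)=\frac1d+\frac{5}{2d^2}+O(d^{-3}).
\end{equation}
The value is the same for smooth manifolds of any fixed intrinsic dimension $m\ge1$ with uniform density. Only nearly equidistant data come close to it (Theorem~\ref{thm:main}).
\item For a general class of smooth pairwise losses and all large $d$, we prove a comparison with equidistant data that has no error term (Theorem~\ref{thm:compare}). It gives exact worst-case values for several classical multidimensional scaling (MDS) criteria (Corollary~\ref{cor:mds}).
\item For $d\ge d_0$, uniform distributions on spheres are the only minimizers of the variance of the log-distance between two independent points of $\R^d$ (Theorem~\ref{thm:sphere}).
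\end{itemize}
Our proof gives a very large $d_0$, and we make no claim for the latent dimensions used in the experiments of \cite{gpe}. The worst case is taken with no bound on the ambient dimension or on the volume of the manifold.

\subsection{Related works}

\subsubsection{Geometry-preserving encoders}
The cost \eqref{eq:gme} was introduced as a regularizer in \cite{monotone} and became the sole training objective of the encoder in \cite{gpe}. At large distances it reduces to the logarithmic MDS criterion of Ramsay \cite{ramsay}. Murray and Pickarski \cite{mp} study the existence and structure of minimizers of such costs.

\subsubsection{Average distortion in dimension reduction}
The closest earlier results are those of Bartal, Fandina and Neiman \cite{bfn} and Bartal, Fandina and Larsen \cite{bfl}. They show that the Johnson--Lindenstrauss transform \cite{jl} is optimal up to constant factors for stress, energy and other average measures of distortion. For maximal distortion, the optimal dimension is now known up to constants in the full range of parameters \cite{jain}. Skorski \cite{skorski} finds the optimal accuracy of data-independent linear maps. We do not know of an earlier exact worst-case value, over all maps, for any of the criteria treated here.

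Several ingredients of our encoders are borrowed. Using the true norms to reduce the variance of a random projection goes back at least to Li, Hastie and Church \cite{lhc}. Approximating data by the span of sampled points is standard \cite{drvw}. Our whitening step is a data-dependent relative of orthogonalizing a random projection.

\subsubsection{Equidistant data and interaction energies}
Mattner \cite{mattner} and Buja, Logan, Reeds and Shepp \cite{blrs} solved metric MDS for equidistant data, and Damrich and Kobak \cite{dk} recently proved a stability version in the plane. These works treat equidistant or nearly equidistant inputs, not the worst case over all inputs. Spherical shells are known to minimize certain power-law interaction energies \cite{dlm,fm}, by convexity arguments. The squared logarithm lies outside those families. We treat it through Schoenberg's device of expanding a kernel in Gaussians \cite{schoenberg}, here with a weight that changes sign.

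\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:lower} solves the equidistant problem and constructs the hard manifolds. Section~\ref{sec:upper} proves the comparison theorem, and Section~\ref{sec:proofs} deduces the exact values. Section~\ref{sec:conclusion} concludes. The appendix contains a computation for a single pair of points.

\section{Notation}\label{sec:notation}
A \emph{data distribution} is a compactly supported probability measure on some $\R^D$, other than a point mass. We may assume $D\ge2$. An \emph{encoder} is a measurable map into $\R^d$. A prime on a random variable denotes an independent copy. We write $A\lesssim B$ or $A=O(B)$ with constants that may depend on the loss $\ell$ below, but never on $d$, $D$ or $\mu$. In all proofs $d$ is sufficiently large.

Let $\theta$ be uniform on $\mathbb S^{d-1}$ and $t=\ip{\theta}{\theta'}$. Since $(1-t)/2$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$, we have $V_d=\Var\log(1-t)$. Put
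\[
b_d=-\E\log(1-t)=\frac1{2d}+O(d^{-2}),\qquad R^2=\tfrac12e^{b_d},
\]
and let $\sigma$ be uniform on the sphere of radius $R$ about the origin of $\R^d$. We measure the departure of $\mu$ from equidistance by
\[
\delta(\mu)=\inf_{L>0}\E\min\Big\{1,\ \log^2\frac{\|x-x'\|^2}{L}\Big\}.
\]

\begin{definition}
A smooth function $\ell:\R\to[0,\infty)$ is an \emph{admissible loss} if $\ell(0)=\ell'(0)=0$, $\ell''(0)=2$, and $\ell$ and each of its derivatives grow at most exponentially. For $q\in[0,1]$, set
\[
\mathcal L_{\ell,q}(T,\mu)=\frac{1}{\E\|x-x'\|^{2q}}\ \E\left[\|x-x'\|^{2q}\,\ell\Big(\log\frac{\|T(x)-T(x')\|^2}{\|x-x'\|^2}\Big)\right].
\]
Pairs with $x=x'$ have zero loss, $0^0=1$, and $\ell(-\infty)$ is understood as a lower limit.
\end{definition}

\section{The worst-case GME cost}\label{sec:main}

The hard examples are flat tori. For $m,N\ge1$, let $\M_N\subset\R^{2mN}$ be the image of the smooth embedding
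\begin{equation}\label{eq:torus}
(\R/2\pi\mathbb Z)^m\ni\phi\ \longmapsto\ (2m)^{-1/2}\big(\cos j\phi_i,\ \sin j\phi_i\big)_{1\le i\le m,\ 1\le j\le N},
\end{equation}
and let $\mu_N$ be its normalized Riemannian volume, which corresponds to uniform $\phi$.

\begin{theorem}[Exact worst-case cost]\label{thm:main}
There are absolute constants $d_0$ and $c>0$ such that the following hold for all $d\ge d_0$.
\begin{enumerate}
\item[(i)] Every data distribution $\mu$ has an encoder $T$ with
\[
\GME(T,\mu)<V_d\qquad\text{and}\qquad\GME(T,\mu)\le V_d-c\,\delta(\mu)/d .
\]
If $\mu$ is supported on a compact smooth $m$-dimensional submanifold and $d\ge2m+1$, then $T$ can be taken to be a smooth embedding.
\item[(ii)] For every $m\ge1$, $\ \lim_{N\to\infty}\inf_T\GME(T,\mu_N)=V_d$.
\item[(iii)] If $\GME(T_N,\mu_N)\to V_d$, then the laws of $T_N(x)/\sqrt N$, suitably translated, converge weakly to $\sigma$.
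\end{enumerate}
In particular, $\sup_\mu\inf_T\GME(T,\mu)=V_d$.
\end{theorem}

\begin{remark}
For $d\ge d_0$, a tolerance $\varepsilon$ on the population cost can be met for every data distribution if and only if $\varepsilon\ge V_d$. Thus $V_d$ is the best value of $\varepsilon_{\rm GME}$ that can be supplied to the bounds of \cite{gpe} from the latent and intrinsic dimensions alone. Part (iii) qualifies the contrast drawn there between geometry preservation and matching a prior. On the hardest manifolds, an optimal encoder does match a fixed latent law, whatever $m$ is.
\end{remark}

Theorem~\ref{thm:main} rests on two independent results.

\begin{theorem}[Comparison with equidistant data]\label{thm:compare}
Let $\ell$ be admissible. There are $d_0(\ell)$ and $c(\ell)>0$ with the following property. For $d\ge d_0(\ell)$, $q\in[0,1]$ and $|b|\le2/d$, every data distribution $\mu$ has an encoder $T$, bounded on its support, with
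\[
\mathcal L_{\ell,q}(T,\mu)<v:=\E\,\ell\big(b+\log(1-t)\big).
\]
If $q=0$, then moreover $\mathcal L_{\ell,0}(T,\mu)\le v-c(\ell)\,\delta(\mu)/d$.
\end{theorem}

The number $v$ is the limiting loss when many points at mutual distance one are sent to independent uniform points on a sphere of squared radius $e^b/2$.

\begin{theorem}[Optimality of the sphere]\label{thm:sphere}
For all sufficiently large $d$ and every probability measure $\nu$ on $\R^d$,
\[
\mathcal E(\nu):=\E_{(Y,Y')\sim\nu^2}\big(\log\|Y-Y'\|^2\big)^2\ \ge\ V_d .
\]
Equality holds if and only if $\nu$ is a translate of $\sigma$.
\end{theorem}

Rescaling $\nu$ shifts the logarithm by a constant, so this says that uniform spheres minimize $\Var\log\|Y-Y'\|^2$.

\begin{corollary}[Classical MDS criteria]\label{cor:mds}
Let $\bar c_d=\E\|\theta-\theta'\|=2^{d-1}\Gamma(d/2)^2/(\sqrt\pi\,\Gamma(d-\frac12))$. For all sufficiently large $d$ and all $q\in[0,1]$, with the supremum over data distributions,
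\begin{align*}
\sup_\mu\inf_T\frac{\E\big[\|x-x'\|^{2q-2}\big(\|T(x)-T(x')\|-\|x-x'\|\big)^2\big]}{\E\|x-x'\|^{2q}}&=1-\frac{\bar c_d^{\,2}}{2},\\
\sup_\mu\inf_T\ \E\Big(\frac{\|T(x)-T(x')\|^2}{\|x-x'\|^2}-1\Big)^2&=\frac1{d+1}.
\end{align*}
\end{corollary}

In the first line, $q=1$ is Kruskal's normalized raw stress \cite{kruskal}, $q=\frac12$ is Sammon's stress \cite{sammon}, and $q=0$ is the square of the quadratic energy of \cite{bfn}.

\section{Equidistant data and the lower bound}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:sphere}}
By the choice of $R$, we have $\mathcal E(\sigma)=V_d$. Assume that $\mathcal E(\nu)\le V_d$. We must show that $\nu$ is a translate of $\sigma$. For $Y\sim\nu$, write $Y=r\vartheta$ with $r=\|Y\|$ and $\|\vartheta\|=1$, and define
\[
\pi(r)=\log^2(1+|r-R|),\qquad \Theta=\E\,\pi(r).
\]
We will see that leaving the sphere costs a multiple of $\Theta$ to first order, while the quadratic term can recover only $O(d^{-1/2}\Theta)$.

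\begin{lemma}\label{lem:center}
After a translation of $\nu$, we have $\Theta<\infty$, $\ \E\min\{1,(r-R)^2\}\lesssim1/d$, and
\begin{equation}\label{eq:tensor}
\|\E\,\zeta\,\vartheta^{\otimes n}\|^2\lesssim d^{-1/2}\,\E\zeta^2,\qquad\|\E\vartheta\|^2\lesssim d^{-1/2}\Theta .
\end{equation}
The first inequality in \eqref{eq:tensor} holds uniformly over $n\ge1$ and real functions $\zeta$ of $Y$.
\end{lemma}

\begin{proof}
Choose $y_0$ with $\E(\log\|Y-y_0\|^2)^2\le V_d\lesssim1/d$. This already implies that $\Theta$ is finite after any translation. Let $A$ be the ball of radius $3$ about $y_0$. Then $\nu(A^c)\lesssim1/d$ and $\E[\|Y-y_0\|\mid A]=1+O(d^{-1/2})$. Translate so that $\E[Y1_A]=0$. Then $\|y_0\|\le1.1$, so $r\le5$ on $A$ and $r\ge1.9$ off $A$.

We have $|z-1|\lesssim|\log z|$ for $z\le36$. Conditionally on $Y,Y'\in A$, both vectors have mean zero, so
\[
\frac1d\gtrsim\E\big(\|Y-Y'\|^2-1\big)^2=\E(r^2+r'^2-1)^2+4\E\ip Y{Y'}^2\ge2\E(r^2-\tfrac12)^2+4\E\ip Y{Y'}^2 .
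\]
Since $R^2=\frac12+O(1/d)$, this gives, unconditionally, $\E\min\{1,(r-R)^2\}\lesssim1/d$. In particular $\PP(r<\frac12)\lesssim1/d$, and hence $\E\ip\vartheta{\vartheta'}^2\lesssim1/d$. By Cauchy--Schwarz,
\[
\|\E\,\zeta\vartheta^{\otimes n}\|^2=\E\,\zeta\zeta'\ip\vartheta{\vartheta'}^n\le\E\zeta^2\,\big(\E\ip\vartheta{\vartheta'}^2\big)^{1/2}.
\]
Finally, $\E\vartheta=\E\zeta\vartheta$ for $\zeta=1-r1_A/R$, and this function satisfies $\zeta^2\lesssim\pi(r)$.
\end{proof}

\begin{lemma}\label{lem:potential}
The potential $U(r)=\E\log^2(r^2+R^2-2rRt)$ of $\sigma$ satisfies $U(R)=V_d$ and $U(r)-V_d\gtrsim\pi(r)$ for all $r\ge0$.
\end{lemma}

\begin{proof}
The value $U(R)$ is $\mathcal E(\sigma)$, and $U'(R)=\frac2R\E\log(2R^2(1-t))=0$. For $r\in[\frac12,1]$, the integrand and its first two derivatives are $O((1-t)^{-3})$. This majorant is bounded in $L^2$ for large $d$, and $t\to0$ in probability. Hence $U\to\log^2(r^2+\frac12)$ in $C^2([\frac12,1])$. The limit has second derivative $4$ at $2^{-1/2}$. So $U(r)-V_d\ge(r-R)^2$ on a fixed neighborhood of $2^{-1/2}$.

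Outside that neighborhood, $|\log(r^2+R^2)|\gtrsim\pi(r)^{1/2}\gtrsim1$. With $\kappa=2rR/(r^2+R^2)\in[0,1]$, we have $|\log(1-\kappa t)|\le|\log(1-t)|$. Therefore $U(r)^{1/2}\ge|\log(r^2+R^2)|-O(d^{-1/2})$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $\omega=\nu-\sigma$. Expanding the energy gives
\begin{equation}\label{eq:expand}
\mathcal E(\nu)-V_d=2\,\E[U(r)-V_d]+\mathcal Q,\qquad \mathcal Q=\iint\big(\log\|y-y'\|^2\big)^2\,d\omega\,d\omega .
\end{equation}
Let $\gamma$ be Euler's constant and $\varpi(a)=(\log a+\gamma)/a$. Differentiation in $z$ verifies that
\[
\log^2z=2\int_0^\infty\varpi(a)\,(e^{-az}-e^{-a})\,da .
\]
The integral of the absolute value is $O(1+\log^2z)$, so Fubini's theorem applies. Since $\omega$ has mass zero,
\[
\mathcal Q=2\int_0^\infty\varpi(a)F(a)\,da,\qquad F(a)=\iint e^{-a\|y-y'\|^2}d\omega\,d\omega .
\]
Put $k_n(a,r)=((2a)^n/n!)^{1/2}r^ne^{-ar^2}$. Expanding $e^{2a\ip y{y'}}$ in powers gives
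\[
F(a)=\sum_{n\ge0}\|k_n(a,R)M_n+e_n(a)\|^2,
\]
where
\[
M_n=\E\vartheta^{\otimes n}-\E\theta^{\otimes n},\qquad e_n(a)=\E\big[(k_n(a,r)-k_n(a,R))\,\vartheta^{\otimes n}\big].
\]
In particular $F\ge0$. The weight $\varpi$ is negative on $(0,a_0)$ and positive on $(a_0,\infty)$, where $a_0=e^{-\gamma}$.

\emph{Main terms.} We have $\int_0^\infty\varpi(a)a^2e^{-a}\,da=1$ and $2R^2\to1$. So there are absolute constants $a_1>a_0$ and $\epsilon\in(0,1)$ such that
\begin{equation}\label{eq:dominate}
(1-\epsilon)\int_{a_0}^{a_1}\varpi\,a^ne^{-2aR^2}da>(1+\epsilon)\int_0^{a_0}|\varpi|\,a^ne^{-2aR^2}da
\end{equation}
for $n=2$. Multiplying the integrands by $(a/a_0)^{n-2}$ shows that \eqref{eq:dominate} holds for all $n\ge2$. By Young's inequality, for any vector $M$, vector function $e$ and $n\ge2$,
\begin{equation}\label{eq:young}
\int_0^{a_1}\varpi\,\big\|a^{n/2}e^{-aR^2}M+e(a)\big\|^2da\ge-C\int_0^{a_1}|\varpi|\,\|e(a)\|^2da ,
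\end{equation}
with $C$ independent of $n$.

\emph{Error terms.} Let $u(a)=\E\min\{1,a(r-R)^2\}$. Direct integration gives $\int_0^{a_1}|\varpi|u\,da\lesssim\Theta$. Since $\sum_n(k_n(a,r)-k_n(a,R))^2=2-2e^{-a(r-R)^2}$, inequality \eqref{eq:tensor} yields
\[
\sum_{n\ge1}\|e_n(a)\|^2\lesssim d^{-1/2}u(a).
\]
By \eqref{eq:young}, the terms $n\ge2$ contribute at least $-Cd^{-1/2}\Theta$ to $\int_0^{a_1}\varpi F$. The term $n=1$ is $O(d^{-1/2}\Theta)$, because $M_1=\E\vartheta$.

For $n=0$ we have $M_0=0$. Taylor's formula on $\{r\le2\}$, and the bound $|e^{-ar^2}-e^{-aR^2}|\le\min\{1,ar^2\}$ on $\{r>2\}$, give
\[
e_0(a)=-ae^{-aR^2}\,\E[(r^2-R^2)1_{r\le2}]+O(u(a)),\qquad a\le a_1 .
\]
Here $u(a)\lesssim1/d$ by Lemma~\ref{lem:center}. Applying \eqref{eq:young} with $n=2$ shows that this term contributes at least $-C\Theta/d$.

The range $a>a_1$ contributes a nonnegative amount, so $\mathcal Q\ge-Cd^{-1/2}\Theta$. Lemma~\ref{lem:potential} and \eqref{eq:expand} now give $\mathcal E(\nu)-V_d\gtrsim\Theta$, which forces $\Theta=0$. Then all $e_n$ vanish and $M_1=0$. Thus $0\ge\mathcal Q=2\sum_{n\ge2}\|M_n\|^2\int_0^\infty\varpi\,k_n(a,R)^2da$. Each integral is positive by \eqref{eq:dominate}, so all moments of $\nu$ and $\sigma$ agree. Hence $\nu=\sigma$.
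\end{proof}

\subsection{Nearly equidistant manifolds}

\begin{lemma}\label{lem:limit}
Let the cost be either $\GME$, with $\ell(u)=u^2$, or $\mathcal L_{\ell,q}$ for an admissible $\ell$ with $\ell(u)\to\infty$ as $u\to+\infty$. Suppose that $T_N$ has bounded cost on $\mu_N$. After translations, the laws of $Y_N=T_N(x)/\sqrt N$ are tight. If they converge to $\nu$ along a subsequence, then $\E_{\nu^2}\,\ell(\log\|Y-Y'\|^2)$ is at most the lower limit of the costs along that subsequence.
\end{lemma}

\begin{proof}
By \eqref{eq:torus},
\[
\Delta_N:=\frac{\|x-x'\|^2}N=1-\frac1{mN}\sum_{i,j}\cos j(\phi_i-\phi_i')
\]
lies in $[0,2]$, and has mean $1$ and variance $1/(2mN)$. The cost is the expectation of
\[
\log^2\frac{N^{-1}+\|Y_N-Y_N'\|^2}{N^{-1}+\Delta_N}\qquad\text{or}\qquad\frac{\Delta_N^q}{\E\Delta_N^q}\,\ell\Big(\log\frac{\|Y_N-Y_N'\|^2}{\Delta_N}\Big).
\]
On $\{\Delta_N\ge\frac12\}$, both expressions tend to infinity with $\|Y_N-Y_N'\|$, uniformly in $N$. Hence
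\[
\lim_{H\to\infty}\limsup_{N\to\infty}\PP(\|Y_N-Y'_N\|>H)=0.
\]
So for some $H_0$ and all large $N$, a ball of radius $H_0$ carries half the mass of $Y_N$. Translate its center to the origin. Then $\PP(\|Y_N\|>H+H_0)\le2\PP(\|Y_N-Y_N'\|>H)$, which proves tightness. Along a convergent subsequence, $(Y_N,Y_N',\Delta_N)$ converges in law to $(Y,Y',1)$. Skorokhod's representation and Fatou's lemma finish the proof.
\end{proof}

\section{Encoders for arbitrary data}\label{sec:upper}

We now prove Theorem~\ref{thm:compare}. Fix $\ell$, $q$ and $b$. We start from a random projection that preserves norms. Its expected loss can exceed $v$ when the directions of the data are correlated, and we compensate in one of two ways. If the covariance of the directions has an eigenvalue well above $1/d$, we keep a bounded number of coordinates exactly. Otherwise we partially whiten the projection. In the second case every error term must be proportional to the departure from equidistance, however small that is.

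\subsection{The error on one pair}

Let $E\subset\R^D$ be a subspace of dimension $k<d$. Let $P$ be the orthogonal projection onto $E$, let $Q=I-P$, and let $G$ be a $(d-k)\times D$ matrix. Define
\begin{equation}\label{eq:encoder}
T_{E,G}(x)=e^{b/2}\Big(Px,\ \|Qx\|\frac{GQx}{\|GQx\|}\Big)\in E\times\R^{d-k}\cong\R^d,
\end{equation}
with second component zero if $GQx=0$. A \emph{Gaussian matrix} with $n$ rows has independent $N(0,1/n)$ entries. For the random matrices used below, almost surely $\|T_{E,G}(x)\|=e^{b/2}\|x\|$ for $\mu$-almost every $x$.

For a positive definite $2\times2$ matrix $S$ and $\alpha\in[0,\pi]$, put $e=(1,0)$, $e_\alpha=(\cos\alpha,\sin\alpha)$ and
\[
\hat\rho=\frac{\ip{e}{Se_\alpha}}{\ip e{Se}^{1/2}\ip{e_\alpha}{Se_\alpha}^{1/2}},\qquad J=\frac{1-\hat\rho}{1-\cos\alpha}.
\]
For $w\in[0,1]$, define
\[
f=\log(1+w(J-1)),\qquad g=\frac{\nabla_SJ}{1+w(J-1)},\qquad\varphi=\ell(b+f).
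\]
Thus $\nabla_Sf=wg$. We write $g\cdot X$ for the value of the differential $g$ on a symmetric matrix $X$.

Consider $x\ne x'$, and let $\alpha$ be the angle between $y=Qx$ and $y'=Qx'$. Choose a $D\times2$ matrix $U$ with orthonormal columns such that $y=\|y\|Ue$ and $y'=\|y'\|Ue_\alpha$. Expanding the squared distance shows that the loss of $T_{E,G}$ on this pair is $\varphi(S)$, with
\begin{equation}\label{eq:pair}
S=(GU)^\top GU,\qquad w=\frac{2\|y\|\|y'\|(1-\cos\alpha)}{\|x-x'\|^2}\in[0,1].
\end{equation}
For $x=x'$ we set $w=0$, and $\varphi\ge0$ is then an upper bound for the loss.

Let $\varkappa(S)=\|S\|+\|S^{-1}\|$. Call a smooth function of $S$ and $(\alpha,w,b)\in[0,\pi]\times[0,1]\times[-1,1]$ \emph{tame} if it and each of its partial derivatives is bounded by $C\varkappa(S)^C$ for some $C$. When $G$ is Gaussian with $n$ rows, $S$ is a normalized Wishart matrix. For each fixed $j$ and large $n$, it satisfies the standard bounds $\|\varkappa(S)\|_{L^j}\lesssim1$ and $\|S-I\|_{L^j}\lesssim n^{-1/2}$.

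\begin{lemma}\label{lem:pair}
The functions $J,f,g,\varphi$ extend to tame functions. They satisfy $f(I)=0$, $g(S)\cdot S=0$ and
\begin{equation}\label{eq:gI}
g(I)\cdot X=-(1+\cos\alpha)\big(\tfrac12\cos\alpha\,(X_{11}-X_{22})+\sin\alpha\,X_{12}\big).
\end{equation}
If $G$ is Gaussian with $n$ rows and $n$ is large, then $\E\Psi(S)=\Psi(I)+O(1/n)$ for every fixed tame $\Psi$. Moreover, for $|b|\le2/n$,
\begin{equation}\label{eq:Phi}
n\,\E\varphi(S)=w^2(1+\cos\alpha)^2+O(1/n).
\end{equation}
Both expansions hold in the $C^2$ norm in $(\alpha,w)$.
\end{lemma}

The proof is in Appendix~\ref{app:pair}. For $n=d$ and $\rho=\cos\alpha$, write $\Phi(\rho,w)=\E\varphi(S)$. Then $\Phi(0,1)=v=1/d+O(d^{-2})$.

\subsection{Centering and the baseline encoder}

Translate $\mu$ so that the origin minimizes $x_0\mapsto\E\|x-x_0\|^{1+q}$. Write $x=r\xi$ with $r=\|x\|$ and $\|\xi\|=1$. The first-order condition is $\E\,r^q\xi=0$. One case needs a convention. If $q=0$ and the origin is an atom, the condition is only $\|\E\,\xi1_{r>0}\|\le\mu(\{0\})$. We then give that atom a random direction $\xi$, chosen so that $\E\xi=0$.

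Let $\Et$ denote expectation when each sample is reweighted by $r^q/\E r^q$. Thus $\Et\xi=0$. Define
\[
\rho=\ip\xi{\xi'},\qquad w_0=\frac{rr'\|\xi-\xi'\|^2}{\|x-x'\|^2},\qquad\chi=\frac{\|x-x'\|^{2q}}{(rr')^q},\qquad\chi_0=\|\xi-\xi'\|^{2q},
\]
with $w_0=0$ if $x=x'$, and $\chi=\chi_0=1$ if $q=0$. Then $w_0$ is the parameter $w$ of \eqref{eq:pair} for $E=\{0\}$, and $\chi_0=\chi w_0^q$. In particular,
\begin{equation}\label{eq:chi}
\chi w_0\le\chi_0\le\chi,\qquad\chi_0\le4 .
\end{equation}
Let $\Sigma=\Et\,\xi\xi^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ summing to $1$. Set
\[
\eta=\tr\Sigma^2=\Et\rho^2,\qquad\tau=\Et(1-w_0).
\]
Note that $\Et\rho=0$ and $0<\eta\le\lambda_1$. The \emph{excess} of an encoder is
\[
\mathcal X(T)=\Et\big[\chi\cdot(\text{loss of $T$ on }(x,x')-v)\big].
\]
For $q>0$, the reweighting discards the pairs with $rr'=0$. On those pairs an encoder of the form \eqref{eq:encoder} has loss at most $\ell(b)=O(d^{-2})$, which is less than $v$. Hence, for such encoders,
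\begin{equation}\label{eq:excess}
\big(\mathcal L_{\ell,q}(T,\mu)-v\big)\,\E\|x-x'\|^{2q}\le(\E r^q)^2\,\mathcal X(T).
\end{equation}

\begin{lemma}\label{lem:baseline}
There is $C_0\ge1$ such that, for Gaussian $G$,
\[
\E_G\mathcal X(T_{\{0\},G})\le\Et\big[\chi(\Phi(\rho,w_0)-v)\big]\le\frac{C_0\eta}d-\frac{\tau}{10d}.
\]
\end{lemma}

\begin{proof}
The first inequality is \eqref{eq:pair}. For the second, write $w=w_0$. Since $\Et\rho=0$, it suffices to find a number $\beta$ with
\begin{equation}\label{eq:pointwise}
\chi\,(\Phi(\rho,w)-v)\le\beta\rho+\frac{C_0\rho^2}d-\frac{1-w}{10d}.
\end{equation}
For $|\rho|\le\frac12$, expansion \eqref{eq:Phi} and its derivatives give $\Phi(\rho,1)-\Phi(\rho,w)\ge(1-w)/(5d)$ and $|\Phi(\rho,1)-v|\lesssim|\rho|/d$. Decompose
\[
\chi(\Phi(\rho,w)-v)=\chi\big(\Phi(\rho,w)-\Phi(\rho,1)\big)+(\chi-\chi_0)(\Phi(\rho,1)-v)+\chi_0(\Phi(\rho,1)-v).
\]
Here $0\le\chi-\chi_0\le\chi(1-w)$ and $\chi\ge\chi_0\ge1$. So if $|\rho|$ is below a small constant $\rho_0$, the first two terms sum to at most $-(1-w)/(10d)$. The last term is a function of $\rho$ that vanishes at $0$ and has $C^2$ norm $O(1/d)$ on $[-\frac12,\frac12]$. It is therefore at most $\beta\rho+C\rho^2/d$, with $|\beta|\lesssim1/d$.

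If $|\rho|>\rho_0$, then \eqref{eq:Phi} and \eqref{eq:chi} give $\chi(\Phi-v)\le4\chi w^2/d\le16/d$. Enlarging $C_0$ proves \eqref{eq:pointwise} in this case too.
\end{proof}

\subsection{Data with a dominant direction}

For a subspace $E$, write $p=P\xi$ and $z=Q\xi$. Let $\alpha$ be the angle between $z$ and $z'$, and put
\[
h=\frac{2\|z\|\|z'\|\sin^2\alpha}{\|\xi-\xi'\|^2},
\]
with $h=0$ if $\xi=\xi'$ or one of $z,z'$ vanishes. The parameters in \eqref{eq:pair} satisfy $w(1+\cos\alpha)=w_0h$. Since $\|\xi-\xi'\|^2\ge2\|z\|\|z'\|(1-\cos\alpha)$, we have $h\le2$.

\begin{lemma}\label{lem:subspace}
There are absolute constants $k_0$ and $c>0$ such that some subspace $E$ of dimension at most $k_0$ satisfies $\Et[\chi_0(h^2-1)]\le-c\lambda_1$.
\end{lemma}

\begin{proof}
\emph{Small $\lambda_1$.} For $\rho\le\frac12$, use $h\le\|z\|\|z'\|/(1-\rho)$ and Taylor's formula for $(1-\rho)^{q-2}$ and $(1-\rho)^q$. For $\rho>\frac12$, use $h\le2$. With an absolute constant $C_2$, both cases give
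\begin{equation}\label{eq:smalllambda}
2^{-q}\chi_0(h^2-1)\le\|z\|^2\|z'\|^2\big(1+(2-q)\rho\big)-1+q\rho+C_2\rho^2 .
\end{equation}
Put $c_0=1/(4C_2+4)$ and suppose that $\lambda_1\le c_0$. Let $E$ be spanned by the first $k=\lceil1/c_0\rceil$ eigenvectors of $\Sigma$, or by all of them if $D<k$. Let $\Lambda=\Et\|p\|^2\ge\lambda_1$. Then $\eta\le\lambda_1\Lambda+\Lambda/k$. Since $\Et\xi=0$,
\[
\big\|\Et\,\|z\|^2\xi\big\|^2=\big\|\Et\,\|p\|^2\xi\big\|^2\le\lambda_1\Et\|p\|^4\le\lambda_1\Lambda .
\]
The expectation of the right side of \eqref{eq:smalllambda} is thus at most
\[
(1-\Lambda)^2-1+2\lambda_1\Lambda+C_2(\lambda_1+1/k)\Lambda\le-\Lambda/2 .
\]

\emph{Large $\lambda_1$.} Suppose that $\lambda_1>c_0$. Put $u=\ip z{z'}/\|\xi-\xi'\|^2$, with $u=0$ if $\xi=\xi'$. From
\[
2\|z\|\|z'\|\le\|z\|^2+\|z'\|^2=\|\xi-\xi'\|^2-\|p-p'\|^2+2\ip z{z'}
\]
we get $h\le1-\frac14\|p-p'\|^2+2|u|$. Together with $h\le2$, this gives
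\[
h^2-1\le-\tfrac14\|p-p'\|^2+8\min\{1,|u|\}.
\]
Also $\frac14\|p-p'\|^2\le\chi_0\le4$. If $E$ contains the top eigenvector of $\Sigma$, then $\Et\|p-p'\|^2\ge2\lambda_1$. Jensen's inequality then gives
\begin{equation}\label{eq:largelambda}
\Et[\chi_0(h^2-1)]\le-\tfrac14\lambda_1^2+32\,\Et\min\{1,|u|\}.
\end{equation}

It remains to make $u$ small. Draw independent copies $\xi_1,\dots,\xi_k$ from the reweighted law, and let $s(\xi)=\min_i\|\xi-\xi_i\|$. By exchangeability, the event $\|\xi-\xi'\|<s(\xi)$ has probability at most $1/(k+1)$. Fix $\xi_1,\dots,\xi_k$ for which this holds conditionally. Let $E_0$ be spanned by these points and the top eigenvector, and let $Q_0$ project onto $E_0^\perp$. The vector $\zeta=Q_0\xi/s(\xi)$, taken to be $0$ if $s(\xi)=0$, has norm at most $1$.

Obtain $E$ by adding to $E_0$ the first $k$ eigenvectors of $\Et\,\zeta\zeta^\top$ in $E_0^\perp$, or all of them if there are fewer. The remaining eigenvalues are at most $1/k$ and sum to at most $1$, so $\Et\ip{Q\zeta}{Q\zeta'}^2\le1/k$. Outside an event of probability at most $2/(k+1)$, we have $\|\xi-\xi'\|^2\ge s(\xi)s(\xi')$ and hence $|u|\le|\ip{Q\zeta}{Q\zeta'}|$. Thus $\Et\min\{1,|u|\}\le3k^{-1/2}$. For a large absolute $k$, the right side of \eqref{eq:largelambda} is at most $-c_0\lambda_1/8$.
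\end{proof}

\begin{lemma}\label{lem:dominant}
There is $C_1$ such that, if $\lambda_1\ge C_1/d$, some encoder of the form \eqref{eq:encoder} has $\mathcal X(T)\le-c\lambda_1/(2d)$, with $c$ as in Lemma~\ref{lem:subspace}.
\end{lemma}

\begin{proof}
Take $E$ from Lemma~\ref{lem:subspace} and $G$ Gaussian with $n=d-\dim E$ rows. By \eqref{eq:Phi} and \eqref{eq:chi},
\[
d\,\chi\,(\E_G\varphi-v)\le\chi w_0^2h^2-\chi(1-C/d)\le\chi_0(h^2-1)+4C/d .
\]
Averaging gives $d\,\E_G\mathcal X\le-c\lambda_1+4C/d$. Take $C_1=8C/c$.
\end{proof}

\subsection{Data without a dominant direction}

Let $G$ be Gaussian with $d$ rows, and let $K=C_0$ be the constant of Lemma~\ref{lem:baseline}. Define
\[
H=G\Sigma G^\top-I/d,\qquad\Omega=\{K\|H\|_F\le\tfrac12\},\qquad\widetilde G=(I-KH1_\Omega)^{1/2}G .
\]
The matrix $\widetilde G$ shrinks the latent directions that receive more than their share of the variance.

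\begin{lemma}\label{lem:whiten}
If $\lambda_1\le C_1/d$, then $\E_G\mathcal X(T_{\{0\},\widetilde G})\le-(\eta+\tau)/(20d)$.
\end{lemma}

\begin{proof}
We use that the moments of a Gaussian polynomial of bounded degree are comparable, with constants independent of the number of variables \cite[Chapter~5]{janson}. Fix a pair $(x,x')$, write $w=w_0$, and choose $U$ with $\xi=Ue$ and $\xi'=Ue_\alpha$. Let $S$ be as in \eqref{eq:pair}. Replacing $G$ by $\widetilde G$ replaces $S$ by $S+Z1_\Omega$, where
\[
Z=-K(GU)^\top H\,GU .
\]
On $\Omega$ we have $-S/2\preceq Z\preceq S/2$. Put $A=U^\top\Sigma U$ and $s=\tr A$. Then $\|A\|\le s\le2\lambda_1\lesssim1/d$.

\emph{Step 1: averages over the pair.} Let $B$ be the $2\times2$ matrix with entries $B_{11}=\ip\xi{\Sigma\xi}$, $B_{12}=\ip\xi{\Sigma\xi'}$ and $B_{22}=\ip{\xi'}{\Sigma\xi'}$. Then
\[
A=B+O\big(|\rho|\tr B+\lambda_1\rho^2\big).
\]
For $|\rho|\le\frac12$ this holds because the second column of $U$ is $(\xi'-\rho\xi)/\sqrt{1-\rho^2}$. For $|\rho|>\frac12$ it holds because all entries are at most $\lambda_1$ in absolute value. Furthermore,
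\[
\Et B_{11}=\eta,\qquad\Et B_{12}=0,\qquad\Et B_{12}^2=\tr\Sigma^4\le\lambda_1^2\eta,\qquad\Et[B_{11}|\rho|]\le(\lambda_1\eta)^{1/2}\eta^{1/2}.
\]
It follows that
\begin{equation}\label{eq:averages}
\begin{gathered}
\Et s=2\eta+O(\eta d^{-1/2}),\qquad|\Et A_{12}|+\Et[s|\rho|]\lesssim\eta d^{-1/2},\\
\Et A_{12}^2\lesssim\eta d^{-2},\qquad\Et[s(1-w)]\lesssim\tau/d .
\end{gathered}
\end{equation}

\emph{Step 2: the size of $Z$.} Conditionally on $GU$, we can write $G^\top GU=US+d^{-1/2}WS^{1/2}$. Here $W$ is independent of $GU$ and has two independent $N(0,I-UU^\top)$ columns. Since $\E\,W^\top\Sigma W=(1-s)I$,
\begin{equation}\label{eq:Z}
Z=-K\big(SAS-\tfrac sdS+\Xi\big),
\end{equation}
where
\[
\Xi=d^{-1/2}\big(SU^\top\Sigma WS^{1/2}+\text{transpose}\big)+d^{-1}S^{1/2}\big(W^\top\Sigma W-(1-s)I\big)S^{1/2}.
\]
We have $\E[\Xi\mid GU]=0$. The entries of $U^\top\Sigma W$ have variance at most $\lambda_1s$, and those of $W^\top\Sigma W$ have variance at most $2\eta$. Hence $\|\Xi\|_{L^j}^2\lesssim(s+\eta)/d^2$ for each fixed $j$. Using $\|S-I\|_{L^j}\lesssim d^{-1/2}$, we obtain
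\begin{equation}\label{eq:Zsize}
\|Z\|_{L^j}^2\lesssim\frac{s+\eta}d\lesssim\frac1{d^2},\qquad\|Z_{12}\|_{L^j}^2\lesssim A_{12}^2+\frac{s+\eta}{d^2}.
\end{equation}

\emph{Step 3: the second-order term.} On $\Omega$, Taylor's formula gives
\[
\varphi(S+Z)=\varphi(S)+\nabla\varphi(S)\cdot Z+\tfrac12\nabla^2\varphi(\bar S)(Z,Z)
\]
for some $\bar S$ between $S$ and $S+Z$. Note that $\varkappa(\bar S)\le2\varkappa(S)$, and that
\[
\nabla\varphi=w\,\ell'(b+f)\,g,\qquad\nabla^2\varphi(Z,Z)=w^2\ell''(b+f)(g\cdot Z)^2+w\,\ell'(b+f)\nabla g(Z,Z).
\]
By tameness and \eqref{eq:gI},
\begin{align*}
|\ell'(b+f(\bar S))|&\lesssim\varkappa(S)^C\big(\|\bar S-I\|+1/d\big),\\
|g(\bar S)\cdot Z|&\lesssim|Z_{12}|+\varkappa(S)^C\big(|\rho|+\|\bar S-I\|\big)\|Z\|.
\end{align*}
Since $\chi w\le4$, H\"older's inequality and \eqref{eq:Zsize} give
\[
\chi\,\E_G\big|1_\Omega\nabla^2\varphi(\bar S)(Z,Z)\big|\lesssim A_{12}^2+\frac{\rho^2}{d^2}+\frac{s+\eta}{d^{3/2}} .
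\]
By \eqref{eq:averages}, the average of this over the pair is $O(\eta d^{-3/2})$.

\emph{Step 4: removing the truncation.} In an eigenbasis of $\Sigma$, the matrix $H$ is a sum of independent centered terms, and $\E\|H\|_F^2=(1+1/d)\eta$. Therefore $\PP(\Omega^c)\lesssim\E\|H\|_F^4\lesssim\eta^2$. Also $\chi\|\nabla\varphi(S)\|_{L^4}\lesssim d^{-1/2}$ and $\|Z\|_{L^4}\lesssim1/d$. Hence
\[
\chi\,\E_G\big|1_{\Omega^c}\nabla\varphi(S)\cdot Z\big|\lesssim\eta d^{-3/2}.
\]

\emph{Step 5: the first-order gain.} In \eqref{eq:Z}, the term $\Xi$ is conditionally centered, and $g(S)\cdot S=0$. Thus
\[
\chi\,\E_G[\nabla\varphi(S)\cdot Z]=-K\,\chi w\,\mathcal I(A;\rho,w),\qquad\mathcal I(A;\rho,w)=\E\big[\ell'(b+f(S))\,g(S)\cdot(SAS)\big].
\]
The functional $\mathcal I$ is linear in $A$. At $S=I$ its integrand contains the factor $\ell'(b)=O(1/d)$. By Lemma~\ref{lem:pair}, $\mathcal I$ and its first derivatives in $(\alpha,w)$ are therefore $O(\|A\|/d)$. Moreover, $\chi w=\chi_0w^{1-q}=2^q+O(|\rho|+1-w)$. So
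\begin{equation}\label{eq:Ilip}
\chi w\,\mathcal I(A;\rho,w)=2^q\,\mathcal I(A;0,1)+O\big(s(|\rho|+1-w)/d\big).
\end{equation}

At $(\rho,w)=(0,1)$ we have $f=\log(1-\hat\rho)$, with $\hat\rho=S_{12}/\sqrt{S_{11}S_{22}}$. This variable has the law of $t$ and is independent of $S_{11}$. For $A=ee^\top$, the matrix $SAS$ has entries $S_{11}^2$, $S_{11}S_{12}$ and $S_{12}^2$. The derivative of $\hat\rho$ in that direction is $\frac12\hat\rho(1-\hat\rho^2)S_{11}$. Since $\E S_{11}=1$ and $\E t^2=1/d$,
\[
\mathcal I(ee^\top;0,1)=-\tfrac12\,\E\big[\ell'(b+\log(1-t))\,t(1+t)\big]=\frac1d+O(d^{-3/2}).
\]
The other diagonal entry behaves in the same way. Hence
\[
\mathcal I(A;0,1)=\big(d^{-1}+O(d^{-3/2})\big)\,s+\beta'A_{12},
\]
where $\beta'=O(1/d)$ does not depend on the pair. Averaging \eqref{eq:Ilip} with \eqref{eq:averages} gives
\[
\Et[\chi w\,\mathcal I]=2^{1+q}\eta/d+O(\eta d^{-3/2}+\tau d^{-2}).
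\]

Combining Steps 3--5 with Lemma~\ref{lem:baseline}, we conclude that
\[
\E_G\mathcal X(T_{\{0\},\widetilde G})\le\frac{(C_0-2K)\eta}d-\frac\tau{10d}+O(\eta d^{-3/2}+\tau d^{-2}).
\]
Since $K=C_0\ge1$, the lemma follows for large $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}

We claim that some encoder of the form \eqref{eq:encoder} satisfies
\begin{equation}\label{eq:gap}
\mathcal X(T)\le-c'(\eta+\tau)/d
\end{equation}
with $c'=c'(\ell)>0$. If $\lambda_1\le C_1/d$, this is Lemma~\ref{lem:whiten}. Otherwise, Lemma~\ref{lem:dominant} gives an encoder with excess at most $-c\eta/(2d)$, and Lemma~\ref{lem:baseline} gives one with excess at most $(C_0\eta-\tau/10)/d$. The better of the two is no worse than any convex combination of these bounds. A small fixed weight on the second bound gives \eqref{eq:gap}. Since $\eta>0$, inequality \eqref{eq:excess} yields $\mathcal L_{\ell,q}(T,\mu)<v$.

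For $q=0$, it remains to check that $\delta(\mu)\lesssim\eta+\tau$. If $x\ne x'$, then
\[
1-w_0=\frac{(r-r')^2}{\|x-x'\|^2}\ge\frac{(r-r')^2}{(r+r')^2},
\]
and if $x=x'$, then $1-w_0=1$. Hence $\E\min\{1,\log^2(r/r')\}\lesssim\tau$, where the integrand is read as $1$ when $rr'=0$. Fix a value $r_0$ of $r'$ with $\E\min\{1,\log^2(r/r_0)\}\lesssim\tau$. If $r_0=0$, then $\tau\gtrsim1$ and there is nothing to prove. Otherwise, the identity $\|x-x'\|^2=r^2+r'^2-2rr'\rho$ gives
\[
\min\Big\{1,\log^2\frac{\|x-x'\|^2}{2r_0^2}\Big\}\lesssim\min\Big\{1,\log^2\frac r{r_0}\Big\}+\min\Big\{1,\log^2\frac{r'}{r_0}\Big\}+\rho^2 .
\]
Taking expectations completes the proof. \qed

\section{The exact values}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For positive $A,B$ we have $|\log\frac{1+A}{1+B}|\le|\log\frac AB|$. Hence $\GME\le\mathcal L_{\ell,0}$ for $\ell(u)=u^2$. Theorem~\ref{thm:compare} with $b=b_d$ has $v=V_d$, and gives both inequalities in (i).

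Suppose that $\mu$ lives on a compact smooth $m$-manifold. The encoder just obtained is a $\mu$-almost everywhere limit of uniformly bounded smooth maps. If $d\ge2m+1$, these can be taken to be embeddings, by Whitney's theorem. Their GME costs converge by dominated convergence. After halving $c$, both inequalities are strict, so they hold for one of the approximations.

The upper bound in (ii) follows from (i), and the lower bound from Lemma~\ref{lem:limit} and Theorem~\ref{thm:sphere}. In (iii), every subsequential limit $\nu$ has $\mathcal E(\nu)\le V_d$, so it is a translate of $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mds}]
The first criterion is $\frac14\mathcal L_{\ell,q}$ for $\ell(u)=4(e^{u/2}-1)^2$. Choose $e^b=\bar c_d^{\,2}/2$. Then $b=-1/(4d)+O(d^{-2})$ and $v/4=1-\bar c_d^{\,2}/2$, so Theorem~\ref{thm:compare} gives the upper bound. For the lower bound we use the theorem of \cite{blrs}: for $d\ge3$ and independent identically distributed $Y,Y'$ in $\R^d$,
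\[
\E\|Y-Y'\|\le\bar c_d\,(\E\|Y\|^2)^{1/2}.
\]
A law with finite loss has a second moment. Center it and let $s^2=\E\|Y\|^2$. Then
\[
\E(\|Y-Y'\|-1)^2\ge2s^2-2\bar c_ds+1\ge1-\bar c_d^{\,2}/2,
\]
and Lemma~\ref{lem:limit} applies.

The second criterion is $\mathcal L_{\ell,0}$ for $\ell(u)=(e^u-1)^2$. With $e^b=d/(d+1)$, we get $v=1/(d+1)$. Conversely, let $Y$ be centered with finite loss, and let $z=\E\|Y-Y'\|^2$. Then
\[
\Var\|Y-Y'\|^2=2\Var\|Y\|^2+4\|\E\,YY^\top\|_F^2\ge z^2/d .
\]
So the loss is at least $(z-1)^2+z^2/d\ge1/(d+1)$, and Lemma~\ref{lem:limit} applies again.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In every sufficiently large latent dimension, equidistant data are exactly the hardest case for the GME cost and for the MDS criteria of Corollary~\ref{cor:mds}. For the GME cost, no general guarantee can go below $V_d$, even for closed curves. Every compactly supported distribution admits an encoder that does strictly better than $V_d$.

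We do not know the smallest valid $d_0$. Some restriction is necessary: for $d=1$ the spherical value is infinite, while a Gaussian projection has cost at most $\psi'(\frac12)$. It would also be interesting to know whether equidistant data remain the hardest for the GME cost in small dimensions.

\appendix
\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Write $\rho=\cos\alpha$. For nonzero vectors, $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$. So the map $a\mapsto S^{1/2}a/\|S^{1/2}a\|$ of the unit circle and its inverse are both $2\varkappa(S)$-Lipschitz. Apply this to the pairs $(e,e_\alpha)$ and $(e,-e_\alpha)$. It shows that $J$ and $J_+=(1+\hat\rho)/(1+\rho)$ both lie between $(2\varkappa)^{-2}$ and $(2\varkappa)^2$. The Gram determinant identity gives
\[
J\,J_+=\frac{\det S}{\ip e{Se}\ip{e_\alpha}{Se_\alpha}} .
\]
For $\alpha\ge\pi/3$, the definition of $J$ shows that it is tame. For $\alpha\le2\pi/3$, the function $J_+$ is tame, and the last identity extends $J$ to a tame function up to $\alpha=0$. Since $1+w(J-1)\ge(2\varkappa)^{-2}$, the functions $f$ and $g$ are tame. So is $\varphi$, because $|f|\le2\log(2\varkappa)$ and the derivatives of $\ell$ grow at most exponentially.

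Clearly $J(I)=1$, and $J$ is invariant under scaling of $S$. This gives $f(I)=0$ and $g(S)\cdot S=0$. The derivative of $\hat\rho$ at $I$ in the direction $X$ is
\[
\ip e{Xe_\alpha}-\tfrac\rho2\big(\ip e{Xe}+\ip{e_\alpha}{Xe_\alpha}\big)=\sin^2\alpha\,\big(\tfrac\rho2(X_{11}-X_{22})+\sin\alpha\,X_{12}\big).
\]
Dividing by $-(1-\rho)$ gives \eqref{eq:gI}.

The matrix $S-I$ is an average of $n$ independent centered matrices. Its entries $S_{11}-1$, $S_{22}-1$ and $S_{12}$ are uncorrelated, with variances $2/n$, $2/n$ and $1/n$. Their mixed third moments are $O(n^{-2})$. The function $\varkappa$ is convex, so it is at most $\varkappa(S)$ on the segment from $I$ to $S$. Taylor's formula with a fourth-order remainder therefore gives, for tame $\Psi$,
\[
\E\Psi(S)=\Psi(I)+\frac1n\mathcal D\Psi(I)+O(n^{-2}),\qquad\mathcal D=\partial_{S_{11}}^2+\partial_{S_{22}}^2+\tfrac12\partial_{S_{12}}^2 .
\]
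The same formula applies to the derivatives of $\Psi$ in $(\alpha,w)$, which are also tame. For $\Psi=\varphi$, we have $\varphi(I)=\ell(b)=O(n^{-2})$. By \eqref{eq:gI},
\[
\mathcal D\varphi(I)=\tfrac12\ell''(b)\,w^2(1+\rho)^2+\ell'(b)\,\mathcal Df(I)=w^2(1+\rho)^2+O(1/n)
\]
in $C^2$. This proves \eqref{eq:Phi}. \qed

\begin{thebibliography}{99}
\bibitem{bfl} Y. Bartal, O. N. Fandina and K. G. Larsen. Optimality of the Johnson--Lindenstrauss dimensionality reduction for practical measures. \emph{SoCG}, 2022. arXiv:2107.06626.
\bibitem{bfn} Y. Bartal, N. Fandina and O. Neiman. Dimensionality reduction: theoretical perspective on practical measures. \emph{NeurIPS}, 2019.
\bibitem{blrs} A. Buja, B. F. Logan, J. A. Reeds and L. A. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. \emph{Ann. Statist.} 22:406--438, 1994.
\bibitem{dk} S. Damrich and D. Kobak. Stochastic non-metric MDS for noisy high-dimensional data. arXiv:2611.28985, 2026.
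\bibitem{dlm} C. Davies, T. Lim and R. J. McCann. Classifying minimum energy states for interacting particles: spherical shells. arXiv:2107.11718, 2021.
\bibitem{drvw} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing} 2, 2006.
\bibitem{fm} R. L. Frank and R. W. Matzke. Minimizers for an aggregation model with attractive-repulsive interaction. arXiv:2307.13769, 2023.
\bibitem{jain} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{jl} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26:189--206, 1984.
\bibitem{kruskal} J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. \emph{Psychometrika} 29, 1964.
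\bibitem{gpe} W. Lee, R. C. W. O'Neill, D. Zou, J. Calder and G. Lerman. Geometry-preserving encoder/decoder in latent generative models. arXiv:2501.09876, 2025.
\bibitem{monotone} W. Lee, Y. Yang, D. Zou and G. Lerman. Monotone generative modeling via a Gromov--Monge embedding. Preprint, 2023.
\bibitem{lhc} P. Li, T. J. Hastie and K. W. Church. Improving random projections using marginal information. \emph{COLT}, 2006.
\bibitem{mattner} L. Mattner. Extremal problems for probability distributions: a general method and some examples. In \emph{Stochastic Inequalities}, IMS Lecture Notes, 1992.
\bibitem{mp} R. Murray and A. Pickarski. On probabilistic embeddings in optimal dimension reduction. Preprint, 2024.
\bibitem{ramsay} J. O. Ramsay. Maximum likelihood estimation in multidimensional scaling. \emph{Psychometrika} 42, 1977.
\bibitem{sammon} J. W. Sammon. A nonlinear mapping for data structure analysis. \emph{IEEE Trans. Comput.} 18, 1969.
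\bibitem{schoenberg} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.
\bibitem{skorski} M. Skorski. Random embeddings with optimal accuracy. arXiv:2101.00029, 2021.
\end{thebibliography}

\end{document}
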